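\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}_{n,\mu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Stable Classifiers Are Almost Constant:\\ A Short Proof of the Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{class stability} of a classifier is the average distance from an input to the region with the other label. Von Berg, Fono, Datres, Maskey and Kutyniok bounded the Rademacher complexity of a finite class of stable classifiers on isoperimetric data, and deduced a law of robustness for classification. We give a half-page proof of their theorem from the definitions. Isoperimetry forces a stable classifier to be constant outside a set of exponentially small measure, so it suffices to count the sample points in that set. The proof yields both parts of the theorem with explicit constants and without topological assumptions. It also improves the dependence on the stability $S$ from $1/S$ to $1/S^2$, and an example shows that the new rate is attained. The same count handles parameterized infinite classes.
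\end{abstract}

\section{Introduction}

Fitting noisy data robustly can require far more parameters than merely fitting it. The \emph{universal law of robustness} of \citet{BS} makes this precise for regression: on concentrated data in dimension $d$, fitting $n$ noisy labels with a bounded Lipschitz constant takes about $nd$ parameters. A classifier jumps between labels, so its robustness has to be measured differently. \citet{vB} use the expected input margin, or \emph{class stability}. Their main result (their Theorem~4) bounds the Rademacher complexity of a finite class in terms of this quantity, and their law of robustness for classification is a corollary.

Their proof approximates each classifier by a Lipschitz function, applies the bound of Bubeck and Sellke to the approximations, and estimates the remainder. We show that the approximation can be a \emph{constant}. The Lipschitz theory is then unnecessary, and the remainder is controlled by a binomial random variable.

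\paragraph{Paper Roadmap.}
Section~\ref{sec:related} describes the earlier proof and the origin of our tools, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the theorem, its complete proof and its consequences. Section~\ref{sec:infinite} treats infinite classes, and Section~\ref{sec:discussion} interprets the results. The appendices prove the supplementary statements. The main proof does not use them.

\paragraph{Contributions.} The paper has three results.

1) We prove both parts of the Rademacher bound of \citet{vB}, in a stronger form, by one application of isoperimetry and one exponential moment (Theorem~\ref{thm:main}).

2) We recover their law of robustness, with the factor $1/\varepsilon$ in the stability threshold improved to $1/\sqrt{\varepsilon}$ (Corollary~\ref{cor:law}), and give classes for which our Rademacher bound is tight (Proposition~\ref{prop:tight}).

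3) We apply the same argument to infinite classes with Lipschitz scores (Theorem~\ref{thm:infinite}).

\section{Related Work}\label{sec:related}

\paragraph{Stability-based generalization.}
The only earlier proof of the theorem that we know is that of \citet[Appendices B, C and E]{vB}, who adapt the notion of class stability from \citet{LH}. It treats the two parts separately. For the first, a classifier is restricted to its points of large margin and extended by McShane's theorem. The extensions are handled by \citet[Lemma~4.1]{BS}. The remainder is bounded by summing over all $2^n$ patterns of low-margin sample points, optimizing over their size, and passing to a sub-exponential tail. For the second part, the classifier is written as the sign of its signed distance function, the sign is smoothed, and the analysis of infinite classes is invoked.

We keep their idea of splitting a classifier into a simple function and a remainder with small support. They obtain the small set by applying isoperimetry to the margin. We write the margin as a sum of two distance functions and apply isoperimetry to one summand. The small set is then an entire label class.

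\paragraph{Concentration and adversarial examples.}
Bounding the measure of a set through the concentration of its distance function is classical \citep[Chapter~1]{Ledoux}. It is also well known that, on concentrated data, a classifier with reasonably balanced classes has small margins \citep{Gilmer,Fawzi,Shafahi}; see \citet{Mahloujifar} for the analogue with error regions. In particular, \citet[Theorem~4]{Fawzi} bound the expected margin in terms of the class probabilities for data generated from a Gaussian. Step~1 of our proof is a version of this fact. Step~2 is the standard exponential-moment bound for a finite maximum \citep[Section~2.5]{BLM}. Our contribution is the observation that these two steps already prove the theorem, at a better rate.

\paragraph{Laws of robustness for Lipschitz predictors.}
The regression law has been extended to Bregman losses \citep{Das}, to log-concave covariates \citep{PeterA}, and to heterogeneous mixtures and dependent data \citep{PeterB}. \citet{More} relate it to robust generalization. These results concern Lipschitz constants, and we use none of them.

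\section{Preliminaries and Notation}\label{sec:prelim}

We work in the setting of \citet{vB}. Let $\X\subset\mathbb{R}^d$, and let $(x_i,y_i)_{i=1}^n$ be independent samples from a probability measure $\mu$ on $\X\times\{-1,1\}$. We also write $\mu$ for its marginal on $\X$. A \emph{classifier} is a measurable map $f:\X\to\{-1,1\}$. Put $\dist(x,A):=\inf_{z\in A}\|x-z\|_2$, with $\inf\emptyset=\infty$. For nonempty $A$, this function of $x$ is $1$-Lipschitz by the triangle inequality. Logarithms are natural.

\begin{definition}[Margin and Class Stability]
The \emph{margin} and the \emph{class stability} of a classifier $f$ are
\[
h_f(x):=\dist\big(x,\{z\in\X: f(z)\neq f(x)\}\big),
\qquad S(f):=\E[h_f(x)].
\]
\end{definition}

\begin{definition}[Isoperimetry]
The measure $\mu$ on $\X$ is \emph{$c$-isoperimetric} if every bounded $L$-Lipschitz function $\varphi:\X\to\mathbb{R}$ satisfies
\[
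\Prob\big(|\varphi(x)-\E\varphi|\ge t\big)\le 2\exp\Big(-\frac{dt^2}{2cL^2}\Big)
\qquad\text{for all }t\ge0.
\]
\end{definition}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. The \emph{Rademacher complexity} of a class $\F$ of classifiers is
\[
\Rad(\F):=\frac1n\,\E\sup_{f\in\F}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|.
\]
It is always at most $1$. The population and empirical $0$--$1$ risks are $R(f):=\Prob(f(x)\ne y)$ and $\hat R(f):=\frac1n\#\{i:f(x_i)\ne y_i\}$.

\section{A Law of Robustness via Constant Classifiers}\label{sec:main}

This section uses the two standing assumptions of \citet{vB}:
\begin{itemize}
\item[(H1)] $\X$ is bounded, and the marginal of $\mu$ on $\X$ is $c$-isoperimetric;
\item[(H2)] $\F$ is a finite, nonempty class of classifiers.
\end{itemize}

\begin{theorem}[Rademacher Bound]\label{thm:main}
Assume (H1) and (H2). Let $S(f)\ge S>0$ for all $f\in\F$, and let $p\ge\max\{n,\log|\F|\}$. Then
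\begin{equation}\label{eq:main}
\Rad(\F)\le\frac1{\sqrt n}+34\,\frac{cp}{ndS^2}.
\end{equation}
In particular, if $\log|\F|\ge n$, then
\begin{align}
\Rad(\F)&\le 7\max\Big\{\frac1{\sqrt n},\ \frac{\sqrt c}{S}\sqrt{\frac{\log|\F|}{nd}}\Big\}\label{eq:part2}\\
&\le 7\max\Big\{\frac1{\sqrt n},\ \frac{\sqrt c}{S}\cdot\frac{\log|\F|}{n\sqrt d}\Big\}.\label{eq:part1}
\end{align}
\end{theorem}

\begin{proof}
Set $\lambda:=dS^2/(8c)$.

\medskip\noindent
\textbf{Step 1: each $f\in\F$ is constant outside a set $A_f$ with $\mu(A_f)\le2e^{-\lambda}$.}
If $f$ is constant, take $A_f=\emptyset$. Otherwise, since every point has distance zero from its own class,
\[
h_f(x)=\dist\big(x,f^{-1}(\{1\})\big)+\dist\big(x,f^{-1}(\{-1\})\big).
\]
Hence one of the two classes, which we call $A_f$, satisfies $\E\dist(x,A_f)\ge S/2$. The function $\varphi=\dist(\cdot,A_f)$ is bounded, $1$-Lipschitz and zero on $A_f$. By isoperimetry,
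\[
\mu(A_f)\le\Prob\big(|\varphi(x)-\E\varphi|\ge S/2\big)\le2e^{-\lambda}.
\]

\noindent
\textbf{Step 2: count the sample points in $A_f$.}
Let $N_f:=\#\{i:x_i\in A_f\}$. By independence, $\E e^{\lambda N_f}\le(1+e^\lambda\mu(A_f))^n\le3^n$. Jensen's inequality gives
\begin{equation}\label{eq:count}
\exp\Big(\lambda\,\E\max_{f\in\F}N_f\Big)\le\E\max_{f\in\F}e^{\lambda N_f}\le|\F|\,3^n.
\end{equation}

\noindent
\textbf{Step 3: replace $f$ by the constant.}
Replacing $f$ by its value outside $A_f$ changes $N_f$ of the numbers $f(x_i)$, each by at most $2$. Thus $|\sum_i\sigma_if(x_i)|\le|\sum_i\sigma_i|+2N_f$. Since $\E|\sum_i\sigma_i|\le\sqrt n$ by Cauchy--Schwarz, \eqref{eq:count} yields
\begin{equation}\label{eq:raw}
\Rad(\F)\le\frac1{\sqrt n}+\frac{2(\log|\F|+n\log3)}{\lambda n}.
\end{equation}
This proves \eqref{eq:main}, because $16(1+\log3)<34$.

Finally, let $p=\log|\F|\ge n$ and $u:=\sqrt{cp/(ndS^2)}$. As $\Rad(\F)\le1$, the term $34u^2$ in \eqref{eq:main} can be replaced by $\min\{1,34u^2\}\le6u$. This gives \eqref{eq:part2}, and \eqref{eq:part1} follows from $\sqrt{p/n}\le p/n$.
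\end{proof}

\begin{remark}[Comparison with the original statement]
Inequality \eqref{eq:part1} is part~1 of Theorem~4 of \citet{vB}, with $K_1=7$. Inequality \eqref{eq:part2} implies part~2, with $K_2=7$. Their part~2 has a third term $2\exp(-dS^2/(8c))$ in the maximum, and it assumes that $\X$ is path-connected and that each $f^{-1}(\{1\})$ is closed. The extra term and both assumptions can therefore be dropped.
\end{remark}

The same count shows that a classifier with a large generalization gap cannot be stable.

\begin{corollary}[Law of Robustness]\label{cor:law}
Assume (H1) and (H2). Let $p\ge\max\{n,\log|\F|\}$ and $\varepsilon\in(0,1)$. With probability at least $1-3e^{-n\varepsilon^2/2}$, every $f\in\F$ satisfies
\[
\hat R(f)\le R(f)-\varepsilon\quad\Longrightarrow\quad S(f)<12\sqrt{\frac{cp}{\varepsilon nd}}.
\]
\end{corollary}

\begin{proof}[Proof sketch]
The generalization gap of a stable $f$ exceeds that of a constant classifier by at most $\mu(A_f)+N_f/n$. Steps~1 and~2 control these two terms. Appendix~\ref{app:law} gives the full proof.
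\end{proof}

\begin{remark}
This contains Corollary~6 of \citet{vB}, with their constant $K=4$. Their premise $\hat R(f)\le\min_{f'\in\F}R(f')-\varepsilon$ implies ours. Their condition $\sqrt{2\log(2/\delta)/n}<\varepsilon/2$ makes our failure probability at most $3(\delta/2)^4\le\delta$. Their threshold for $S(f)$ is at least $(3K/\varepsilon)\sqrt{cp/(nd)}$.
\end{remark}

Step~3 ignores all cancellation among the signs in $A_f$. The next result shows that this costs only a constant factor in the worst case.

\begin{proposition}[Tightness]\label{prop:tight}
Let $n,k,m,d$ be integers with $n\ge2$, $1\le k\le n$ and $32\log n\le m\le d$. Put $p:=km$ and $S:=\frac14\sqrt{m/d}$. The uniform measure $\mu$ on $\X=[-d^{-1/2},d^{-1/2}]^d$ is $1$-isoperimetric, and there is a class $\F$ with $\log|\F|\le p$, $\min_{f\in\F}S(f)\ge S$ and
\[
\Rad(\F)\ge\frac{k}{4n}=\frac1{64}\cdot\frac{p}{ndS^2}.
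\]
\end{proposition}

\begin{proof}[Proof sketch]
With probability $1/2$, the signs of the first $m$ coordinates of a sample point specify a small cap of the cube that contains it. A union of at most $k$ such caps is far from a typical input, yet it can memorize a constant fraction of $k$ random labels. Appendix~\ref{app:tight} gives the full proof.
\end{proof}

For $k\ge\max\{\sqrt n,n/m\}$, this matches \eqref{eq:main} up to an absolute constant.

\section{A Rademacher Bound for Infinite Function Classes}\label{sec:infinite}

Steps~2 and~3 need only finitely many exceptional \emph{sets}, and many classifiers may share one set. This happens for the parameterized classes of \citet{vB}:
\begin{itemize}
\item[(H3)] $\F=\{\sgn\circ g_w:w\in\mathcal W\}$ with scores $g_w:\X\to[-1,1]$ and $\sgn(0)=1$. The set $\mathcal W\subset\mathbb{R}^p$ has diameter at most $W$, and $\|g_w-g_{w'}\|_\infty\le J\|w-w'\|$ for some $J>0$.
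\end{itemize}
The role of $S(f)$ is now played by the \emph{co-stability} $\E|g_w|$, divided by the Lipschitz constant of the score.

\begin{theorem}\label{thm:infinite}
Assume (H1) and (H3). Suppose that each $g_w$ is $L$-Lipschitz and that $\E|g_w|\ge S^*>0$. Then
\begin{equation}\label{eq:inf}
\Rad(\F)\le\frac1{\sqrt n}+\frac{64\,cL^2}{nd\,(S^*)^2}\Big(p\log\Big(1+\frac{8WJ}{S^*}\Big)+n\log3\Big).
\end{equation}
In particular, if $p\ge n$, then for every $\eta>0$,
\begin{equation}\label{eq:infmax}
\Rad(\F)\le13\max\Big\{\frac1{\sqrt n},\ \frac L{S^*}\sqrt{\frac{cp\log(1+60WJ/\eta)}{nd}},\ 2e^{-d(S^*)^2/(8cL^2)},\ \frac{\eta}{S^*}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
In Step~1, use the positive and negative parts of a score in place of the two distance functions. All scores within $S^*/4$ of it then share one exceptional set, so a net at that scale suffices. Appendix~\ref{app:inf} gives the full proof.
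\end{proof}

\begin{remark}
Theorem~13 of \citet{vB} has the form \eqref{eq:infmax} with $J\eta/S^*$ as its last term, so it follows whenever $J\ge1$. This normalization can be arranged by rescaling $\mathcal W$, which changes neither $\F$ nor $WJ$. We do not claim their form of the last term for $J<1$.
\end{remark}

\section{Discussion and Future Work}\label{sec:discussion}

The proof explains why stable classifiers generalize under (H1): they are close to constants. Indeed, Step~1 gives
\[
R(f)\ge\min\{\Prob(y=1),\Prob(y=-1)\}-2e^{-dS(f)^2/(8c)}.
\]
Once $S(f)$ is much larger than $\sqrt{c/d}$, the classifier can hardly beat the best constant prediction on fresh data, whatever its size. This agrees with the results on adversarial examples cited in Section~\ref{sec:related}. In this regime, additional parameters serve to memorize individual sample points, as in Proposition~\ref{prop:tight}.

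To describe classifiers that are both very stable and accurate on balanced labels, one must therefore go beyond a single isoperimetric measure. Mixtures, which \citet{vB} mention in a footnote and which we have not treated, are a natural model, since a classifier can take different constant values on different components. It would be useful to know the sharp bound when the stability varies from one component to another.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Bubeck \& Sellke(2021)]{BS}
S.~Bubeck and M.~Sellke.
A universal law of robustness via isoperimetry. In \emph{NeurIPS}, 2021. arXiv:2105.12806.

\bibitem[Das et~al.(2025)]{Das}
S.~Das, J.~Batra, and P.~Srivastava.
A direct proof of a unified law of robustness for Bregman divergence losses, 2025. arXiv:2405.16639.

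\bibitem[Fawzi et~al.(2018)]{Fawzi}
A.~Fawzi, H.~Fawzi, and O.~Fawzi.
Adversarial vulnerability for any classifier. In \emph{NeurIPS}, 2018. arXiv:1802.08686.

\bibitem[Gilmer et~al.(2018)]{Gilmer}
J.~Gilmer, L.~Metz, F.~Faghri, S.~S. Schoenholz, M.~Raghu, M.~Wattenberg, and I.~Goodfellow.
Adversarial spheres, 2018. arXiv:1801.02774.

\bibitem[Ledoux(2001)]{Ledoux}
M.~Ledoux.
\emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Liu \& Hansen(2024)]{LH}
Z.~N.~D. Liu and A.~C. Hansen.
Do stable neural networks exist for classification problems? -- A new view on stability in AI, 2024. arXiv:2401.07874.

\bibitem[Mahloujifar et~al.(2018)]{Mahloujifar}
S.~Mahloujifar, D.~I. Diochnos, and M.~Mahmoody.
The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure, 2018. arXiv:1809.03063.

\bibitem[More et~al.(2026)]{More}
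M.~More, A.~Das, J.~Ponde, H.~Mandal, V.~Varadarajan, and D.~Gupta.
Does order matter: Connecting the law of robustness to robust generalization, 2026. arXiv:2602.20971.

\bibitem[Peter(2026a)]{PeterA}
T.~J. Peter.
A law of robustness for log-concave covariates, 2026. arXiv:2611.03653.

\bibitem[Peter(2026b)]{PeterB}
T.~J. Peter.
A modular law of robustness: Heterogeneous mixtures, vector-valued predictors, and dependent data, 2026. arXiv:2612.36590.

\bibitem[Shafahi et~al.(2018)]{Shafahi}
A.~Shafahi, W.~R. Huang, C.~Studer, S.~Feizi, and T.~Goldstein.
Are adversarial examples inevitable?, 2018. arXiv:1809.02104.

\bibitem[von Berg et~al.(2026)]{vB}
J.~von Berg, A.~Fono, M.~Datres, S.~Maskey, and G.~Kutyniok.
The price of robustness: Stable classifiers need overparameterization. In \emph{ICLR}, 2026. arXiv:2603.02806.

\end{thebibliography}

\appendix

\section{Proof of the Law of Robustness (Corollary~\ref{cor:law})}\label{app:law}

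Let $S:=12\sqrt{cp/(\varepsilon nd)}$, so that $\lambda=dS^2/(8c)=18p/(\varepsilon n)$. Let $\F_S:=\{f\in\F:S(f)\ge S\}$, which we may assume is nonempty. By Step~1, each $f\in\F_S$ equals a constant $b_f\in\{-1,1\}$ outside $A_f$. Hence
\[
R(f)-\hat R(f)\le\big(R(b_f)-\hat R(b_f)\big)+\mu(A_f)+\frac{N_f}{n}.
\]
We bound the three terms uniformly over $\F_S$.
\begin{itemize}
\item The first term has absolute value $|\frac1n\#\{i:y_i=1\}-\Prob(y=1)|$. By Hoeffding's inequality, this is less than $\varepsilon/2$ except with probability $2e^{-n\varepsilon^2/2}$.
\item The second term is at most $2e^{-\lambda}\le2/\lambda\le\varepsilon/9$.
\item For the third, Markov's inequality and \eqref{eq:count}, applied to $\F_S$, give
\[
\Prob\Big(\max_{f\in\F_S}N_f\ge\frac{\varepsilon n}4\Big)\le e^p\,3^n\,e^{-9p/2}\le e^{-2n}\le e^{-n\varepsilon^2/2}.
\]
\end{itemize}
With probability at least $1-3e^{-n\varepsilon^2/2}$, every $f\in\F_S$ therefore has $R(f)-\hat R(f)<\varepsilon$. This is the contrapositive of the claim. \qed

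\section{Proof of Tightness (Proposition~\ref{prop:tight})}\label{app:tight}

\paragraph{The measure.}
Let $\Phi$ be the standard normal distribution function. The map $z\mapsto d^{-1/2}(2\Phi(z_j)-1)_{j\le d}$ is $d^{-1/2}$-Lipschitz and sends the standard Gaussian measure to $\mu$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2L^2)}$ \citep[Theorem~5.6]{BLM}. Hence $\mu$ is $1$-isoperimetric.

The coordinates of $x\sim\mu$ are independent, centered and bounded by $d^{-1/2}$. Hoeffding's lemma thus gives $\E e^{\theta\langle v,x\rangle}\le e^{\theta^2/(2d)}$ for every unit vector $v$ and every real $\theta$. By the Chernoff bound and the argument of \eqref{eq:count}, optimized over $\theta$, any unit vectors $v,v_1,\dots,v_k$ and any $t\ge0$ satisfy
\begin{equation}\label{eq:subg}
\Prob(\langle v,x\rangle\ge t)\le e^{-dt^2/2},
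\qquad
\E\max_{j\le k}\langle v_j,x\rangle\le\sqrt{\frac{2\log k}{d}}\le S.
\end{equation}

\paragraph{The class.}
For $s\in\{-1,1\}^m$, define
\[
v_s:=m^{-1/2}(s,0,\dots,0)\in\mathbb{R}^d,
\qquad C_s:=\{x\in\X:\langle v_s,x\rangle\ge2S\}.
\]
By \eqref{eq:subg}, $\mu(C_s)\le e^{-m/8}\le n^{-4}$. Let $\F$ consist of the classifiers $f=2\cdot\mathbf 1_A-1$, where $A$ is a union of at most $k$ of the caps $C_s$. Then $|\F|\le(2^m+1)^k\le e^{km}$.

The empty union gives $S(f)=\infty$. For $A=C_{s_1}\cup\dots\cup C_{s_k}$, with repetitions allowed,
\[
h_f(x)\ge\dist(x,A)\ge2S-\max_{j\le k}\langle v_{s_j},x\rangle .
\]
So $S(f)\ge S$ by \eqref{eq:subg}.

\paragraph{The lower bound.}
Let $s(i)$ be the vector of signs of the first $m$ coordinates of $x_i$. The variable $\langle v_{s(i)},x_i\rangle=m^{-1/2}\sum_{l\le m}|x_{i,l}|$ has a continuous distribution symmetric about $2S$. Thus $x_i\in C_{s(i)}$ with probability $1/2$. Put
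\[
I:=\{i\le k:\sigma_i=1,\ x_i\in C_{s(i)}\},
\qquad A:=\bigcup_{i\in I}C_{s(i)}.
\]
Then $\E|I|=k/4$, and
\[
\sum_{j=1}^n\sigma_j\mathbf 1_A(x_j)\ge|I|-\#\{(i,j):i\le k,\ j\ne i,\ x_j\in C_{s(i)}\}.
\]
For $j\ne i$, the point $x_j$ is independent of $s(i)$. The right-hand side therefore has expectation at least $k/4-kn\cdot n^{-4}\ge k/8$. Since $\E\sum_j\sigma_j=0$, the sample-dependent choice $f=2\cdot\mathbf 1_A-1\in\F$ shows that $n\Rad(\F)\ge k/4$. \qed

\section{Proof of the Bound for Infinite Function Classes (Theorem~\ref{thm:infinite})}\label{app:inf}

\paragraph{Proof of \eqref{eq:inf}.}
Let $r:=S^*/(4J)$, and let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal W$. The open balls of radius $r/2$ around its points are disjoint and lie in a ball of radius $W+r/2$. Comparing volumes gives $|\mathcal N|\le(1+8WJ/S^*)^p$.

Fix $v\in\mathcal N$ and write $t_+=\max\{t,0\}$. Since $|g_v|=(g_v)_++(-g_v)_+$, there is a sign $b_v$ with $\E(b_vg_v)_+\ge S^*/2$. Let $A_v:=\{x:b_vg_v(x)\le S^*/4\}$. On $A_v$, the bounded $L$-Lipschitz function $(b_vg_v)_+$ is at least $S^*/4$ below its mean. Hence
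\[
\mu(A_v)\le2e^{-\lambda},\qquad\lambda:=\frac{d(S^*)^2}{32cL^2}.
\]
Every $w\in\mathcal W$ is within $r$ of some $v\in\mathcal N$. Then $\|g_w-g_v\|_\infty\le S^*/4$, so $\sgn\circ g_w=b_v$ outside $A_v$. Consequently,
\[
\sup_{f\in\F}\Big|\sum_i\sigma_if(x_i)\Big|\le\Big|\sum_i\sigma_i\Big|+2\max_{v\in\mathcal N}\#\{i:x_i\in A_v\}.
\]
Step~2, applied to the sets $A_v$, gives \eqref{eq:raw} with $|\mathcal N|$ in place of $|\F|$. This proves \eqref{eq:inf}.

\paragraph{Proof of \eqref{eq:infmax}.}
Since $\Rad(\F)\le1$, we may assume $\eta<S^*$.

Suppose first that $WJ\le S^*/2$, and fix one score $g$. Every classifier in $\F$ agrees with $\sgn\circ g$ outside $B:=\{x:|g(x)|\le S^*/2\}$. Comparing with this single classifier as in Step~3 gives $\Rad(\F)\le n^{-1/2}+2\mu(B)$. By isoperimetry for $|g|$, we have $\mu(B)\le2e^{-d(S^*)^2/(8cL^2)}$, and \eqref{eq:infmax} follows.

If instead $WJ>S^*/2$, then
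\[
n\log3\le p\log(1+8WJ/S^*)\le p\log(1+60WJ/\eta).
\]
Let $u$ be the second entry of the maximum in \eqref{eq:infmax}. By \eqref{eq:inf},
\[
\Rad(\F)\le n^{-1/2}+\min\{1,128u^2\}\le n^{-1/2}+12u,
\]
which completes the proof. \qed

\end{document}
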